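# The Relative Eigen-Gap Bounds the Error of Gaussian-Kernel Spectral Clustering on Log-Concave Mixtures and Their Polynomial Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Automated spectral clustering (AutoSC) selects the affinity matrix whose Laplacian has the largest *relative-eigen-gap*, reg. Its premise, that a large gap signals an accurate clustering, has rested on experiments. We prove it for normalized, $\varepsilon$-regularized Gaussian kernels on polynomial features, when each of the $k$ classes is a polynomial image of a log-concave distribution. Suppose the sample size exceeds a polynomial in $1/\varepsilon$, $k$ and the VC dimension of the search space. Then with high probability, simultaneously for all candidates, the error with respect to the true labels is $O(q^4\log^4(1/\varepsilon)/\mathrm{reg})$, where $q$ is the product of the two polynomial degrees. Nothing is assumed about the separation, sizes or conditioning of the classes, and the constant depends on neither $k$ nor the dimension. The dependence on reg is optimal up to logarithmic factors. It follows that maximizing reg over bandwidths, metrics and feature maps satisfies an oracle inequality. We also give an example in which maximizing the ordinary eigen-gap is no better than guessing.

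## 1 Introduction

Spectral clustering builds a weighted graph on the data, embeds the points using $k$ eigenvectors of its Laplacian $L$, and runs k-means. The result depends strongly on the graph. Even for a Gaussian kernel one has to choose a bandwidth, a metric and a set of features, and there are no labels with which to validate these choices.

Let $\sigma_1\le\sigma_2\le\cdots$ be the eigenvalues of $L$, and let $\bar\sigma=\frac1k\sum_{j\le k}\sigma_j$. Fan et al. (2022) proposed to search for the graph that maximizes

$$
\mathrm{reg}_k(L)=\frac{\sigma_{k+1}-\bar\sigma}{\bar\sigma+\varepsilon},
\qquad\text{equivalently}\qquad
1+\mathrm{reg}_k(L)=\frac{\sigma_{k+1}+\varepsilon}{\bar\sigma+\varepsilon}. \tag{1}
$$

They called the method AutoSC and observed that accuracy tends to rise with reg. Their Theorem 3.4 shows that when reg is large, any two partitions whose cuts nearly attain the spectral lower bound are close to each other. It does not show that either is close to the true classes.

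No theorem about graphs alone can show this, because every partition is the set of components of some graph. The danger is greatest for a method that searches over many graphs, since it will select a spurious gap if one is available. The question is therefore whether, for natural data and a rich search space, a large gap can form around a wrong partition at all.

We show that it cannot, in the following setting. Each class is a polynomial image of a log-concave distribution, and the candidates are regularized Gaussian kernels on polynomial features. The sample size satisfies the polynomial bound (4). We make three contributions.

- **The gap certifies accuracy (Theorem 3.3).** With high probability, every candidate has error $O(q^4\log^4(1/\varepsilon)/\mathrm{reg})$ with respect to the true labels, where $q$ is the product of the two degrees. The classes may overlap arbitrarily, and the candidate may be fitted to the data. The same theorem rules out large gaps at indices above the true number of classes.
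- **The search satisfies an oracle inequality (Theorem 3.4).** The classical error bound for spectral clustering is the normalized cut of the true classes divided by $k\sigma_{k+1}$, and evaluating it requires the labels. AutoSC attains the smallest $\varepsilon$-regularized value of this bound over the whole search space, up to the same factor.
- **The rate and the criterion are the right ones (Section 4).** For a fixed number of Gaussian classes of comparable size with an unknown common covariance, searching over metrics gives the Bayes error up to logarithmic factors and a term that vanishes with $\varepsilon$. This shows that the rate $1/\mathrm{reg}$ is sharp up to logarithms. The ordinary eigen-gap admits no such guarantee.

The results are statistical. They concern dense Gaussian-kernel graphs and do not cover the hard-thresholded sparse graphs that Fan et al. also use. We do not claim that the maximizer over a continuous search space can be computed efficiently.

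## 2 Related work

**Exploiting eigenvalue information.** Peng et al. (2017) and Macgregor and Sun (2022) bound the distance from the spectral partition to a reference partition in terms of the conductance of that partition divided by $\sigma_{k+1}$. Meilă et al. (2005), Meilă (2018) and Boedihardjo et al. (2021) give checkable conditions for a partition to be stable or optimal for a given objective. Davies (1982) and Kwok et al. (2013) deduce metastable sets or sparse cuts from eigenvalue ratios. To relate any of these results to hidden classes, one must already know that those classes have a small cut.

**Mixture models.** Schiebinger et al. (2015) and García Trillos et al. (2021) analyze a fixed kernel under the assumption that the overlap of the components is small compared with their indivisibility. The former paper leaves bandwidth selection open. Recent exact-recovery results, such as Lin et al. (2026), also assume separation. Theorem 3.3 replaces such unobservable hypotheses by an observed number. Its closest relative in geometry is the fact that a single log-concave measure has dimension-free bounds on its eigenvalue ratios (Funano and Shioya, 2013; Liu, 2014).

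**Automated tuning.** Bach and Jordan (2006) learn affinities from labeled examples, and Shortreed and Meilă (2005) learn them without labels by local optimization. The closest guarantee we know for label-free tuning is that of X. Fan et al. (2019). They select the bandwidth from a finite list by a trace criterion. Their error bound, for spherical sub-Gaussian mixtures, decays as the inverse square of the separation.

**Techniques.** We use the localization lemma of Lovász and Simonovits (1993). Combining localization with inequalities for univariate polynomials is a known method (Carbery and Wright, 2001), and Arutyunyan and Kosov (2018) proved Poincaré inequalities for scalar polynomial images. Deducing decay of matrix functions from polynomial approximation is also standard (Demko et al., 1984; Benzi et al., 2013). So is degree regularization (Chaudhuri et al., 2012; Qin and Rohe, 2013). Proposition 3.5 follows the familiar argument that a mixture of $k$ well-connected components has a large $(k+1)$-th eigenvalue; see, for example, Koehler et al. (2024).

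## 3 Guarantees for Automated Spectral Clustering

### 3.1 Preliminary Knowledge

Throughout, $0<\varepsilon\le 1/4$ and $\Lambda=\log(1/\varepsilon)>1$. The letters $C,c$ denote positive absolute constants whose values may change.

**Definition 3.1 (Data model).** The true classes $\mathcal C^*=\{C_1,\dots,C_N\}$ partition $[n]$ into nonempty sets, of sizes $n_i$. The points $x_1,\dots,x_n\in\mathbb R^m$ are independent, and $x_a$ has law $\mu_i$ for $a\in C_i$. Each $\mu_i$ is the law of $p_i(Y_i)$, where $Y_i$ is a log-concave random vector of any dimension and $p_i$ is a polynomial map of degree at most $q_1\ge1$.

If the labels are random, we condition on them. With $q_1=1$, the model includes arbitrary Gaussians, uniform distributions on convex bodies, and log-concave data on subspaces. With larger $q_1$, it includes the union of polynomial manifolds of Fan et al. (2022, Appendix C) whenever the latent variable and the noise are jointly log-concave.

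**Definition 3.2 (Search space).** A search space $\mathcal T$ is a set of polynomial maps $T:\mathbb R^m\to\mathbb R^r$ of degree at most $q_2\ge1$, where $r$ may depend on $T$. We put $q=q_1q_2$. We let $V\ge1$ bound the VC dimension of the family $\mathcal G$ of sets

$$
\{x:\|T(x)-y\|\le w\},\qquad T\in\mathcal T,\ y\in\mathbb R^r,\ 0\le w\le\infty .
$$

We make the usual measurability assumptions on suprema of empirical processes. Table 1 lists examples. The bound in its second row follows from Goldberg and Jerrum (1995). The bound in its third row holds because the sets are sublevel sets of polynomials of degree at most $2p$.

*Table 1: Examples of search spaces.*

| Searched over | $T(x)$ | $q_2$ | $V$ |
|---|---|---|---|
| bandwidth | $tx,\ t>0$ | $1$ | $m+1$ |
| metrics of rank at most $r$ | $Bx,\ B\in\mathbb R^{r\times m}$ | $1$ | $O(mr)$ |
| any number of polynomial features | any map of degree $\le p$ | $p$ | $\binom{m+2p}{2p}$ |

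Given $T$, let $u_a=T(x_a)$ and $K(u,u')=\exp(-\|u-u'\|^2/2)$. Define

$$
Q_{ab}=\frac{K(u_a,u_b)}{\varepsilon n+\sum_{b'}K(u_a,u_{b'})},\qquad
A=\frac{Q+Q^\top}{2},\qquad
D_{aa}=\frac{1+\sum_bQ_{ba}}{2}, \tag{2}
$$

with $D$ diagonal, and let $L_T=I-D^{-1/2}AD^{-1/2}$.

As in Algorithm 1 of Fan et al., the weights of each point are normalized and then symmetrized. The term $\varepsilon n$ is an extra edge to a sink, which counts toward the degree. It prevents a few outliers from forming a cluster. Since $D_{aa}\ge\sum_bA_{ab}$, the spectrum of $L_T$ lies in $[0,2]$.

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $L_T$, in increasing order of eigenvalue. The spectral embedding is $F=D^{-1/2}[v_1,\dots,v_k]$. For a partition $\mathcal C$, let $P_{\mathcal C}$ be the orthogonal projection onto the vectors that are constant on its parts. The k-means cost of $\mathcal C$ on the rows of $F$ is

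$$
\mathrm{cost}(\mathcal C)=\|(I-P_{\mathcal C})F\|_F^2 .
$$

Spectral clustering returns a partition $\hat{\mathcal C}_T=\{\hat C_1,\dots,\hat C_k\}$ into nonempty parts whose cost is at most $\alpha\ge1$ times the minimum. When $k=N$, its error is

$$
\mathrm{err}(\hat{\mathcal C}_T)=\min_{\tau\in S_k}\frac1k\sum_{i=1}^k\frac{|C_i\setminus\hat C_{\tau(i)}|}{|C_i|}. \tag{3}
$$

For classes of equal size, this is one minus the clustering accuracy.

### 3.2 The Relative Eigen-Gap as a Certificate

Fix $\beta\in(0,1/2)$. All our results assume that

$$
n\ge C_0\,\varepsilon^{-10}N\big(V+\log(N/\beta)\big) \tag{4}
$$

for a sufficiently large absolute constant $C_0$. We have not optimized the exponent. Under (4), Lemma A.3 provides one event of probability at least $1-\beta$, which we call the *good event*. All proofs are in the appendices.

**Theorem 3.3.** *Assume Definitions 3.1 and 3.2 and condition (4). On the good event, the following statements hold for every $T\in\mathcal T$ and every $1\le k<n$, where*

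$$
\eta=\frac{q^4\log^4(1/\varepsilon)}{1+\mathrm{reg}_k(L_T)} .
$$

1. *The embedding is nearly constant on the true classes: $\mathrm{cost}(\mathcal C^*)\le Ck\eta$.*
2. *If $k=N$, then $\mathrm{err}(\hat{\mathcal C}_T)\le C\alpha\eta$.*
3. *If $k>N$, then $1-N/k\le C\eta$.*

The theorem is uniform in $T$. It therefore applies to whichever candidate a grid search, Bayesian optimization or a gradient method returns, whether or not that candidate is optimal.

Part 3 allows $k$ to be selected as well. If some candidate has $1+\mathrm{reg}_k>Cq^4\Lambda^4k$, then $k\le N$. Hence the largest $k$ that passes this test equals $N$ whenever $N$ itself passes it.

The proof explains the form of (1). Put $\gamma=\sigma_{k+1}$ and ignore logarithmic factors.

First, each column of a smoothed spectral projector is essentially supported in a ball of radius $\gamma^{-1/2}$ in feature space. This holds for any data set.

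Second, on any class, a function supported in a ball of radius $w$ has variance at most $Cq^4w^2$ times its energy. This holds however long, thin or curved the class is.

Finally, the energies of the columns add up to at most $\sum_{j\le k}\sigma_j$. Their total within-class variance is therefore of order at most $q^4k\bar\sigma/\gamma$. The *average* of the first $k$ eigenvalues and the *ratio* to the next one both arise from this computation.

### 3.3 Relative Eigen-Gap Guided Search

Let $k=N$, and define

$$
\varphi_T=\frac1k\sum_{i=1}^k\frac{\mathbf 1_{C_i}^\top(D-A)\mathbf 1_{C_i}}{\mathbf 1_{C_i}^\top D\,\mathbf 1_{C_i}} .
$$

This is $\mathrm{MNCut}(\mathcal C^*)/k$ in the graph of $T$, with edges to the sink counted as cut. Someone who knew the labels could choose $T$ to minimize the classical bound $\varphi_T/\sigma_{k+1}$. AutoSC does almost as well without them.

**Theorem 3.4.** *In the setting of Theorem 3.3, let $k=N$. Let $\hat T\in\mathcal T$ satisfy $1+\mathrm{reg}_k(L_{\hat T})\ge\frac12\sup_{T\in\mathcal T}(1+\mathrm{reg}_k(L_T))$. On the good event,*

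$$
\mathrm{err}(\hat{\mathcal C}_{\hat T})\le C\alpha q^4\Lambda^4\inf_{T\in\mathcal T}\frac{\varphi_T+\varepsilon}{\sigma_{k+1}(L_T)+\varepsilon}.
$$

The denominator can be bounded geometrically, so good candidates do produce a large gap.

**Proposition 3.5.** *In the setting of Theorem 3.3, let $k=N$, $T\in\mathcal T$ and $w\ge1$. Suppose there are centers $y_1,\dots,y_k$ such that all but $2\varepsilon^2n$ of the points $T(x_a)$ lie within distance $w$ of the center of their class. On the good event,*

$$
\sigma_{k+1}(L_T)+\varepsilon\ge\frac{c}{q^4w^2\Lambda},
\qquad
1+\mathrm{reg}_k(L_T)\ge\frac{c}{q^4w^2\Lambda(\varphi_T+\varepsilon)} .
$$

### 3.4 Discussion on the Search Space

Some restriction on the feature maps is necessary. An unrestricted map can send the parts of any balanced partition to $k$ distant points, which gives $1+\mathrm{reg}_k$ of order $1/(k\varepsilon)$ when $k\varepsilon\le1$. Theorem 3.3 shows that maps of low degree cannot do this, even when there are arbitrarily many features.

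Uniformity also covers features computed from the data. For example, the least squares representation $X^\top(XX^\top+\lambda I)^{-1}X$ has entries $c_{ab}=\langle Bx_a,Bx_b\rangle$, where $B=(XX^\top+\lambda I)^{-1/2}$. The quadratic map $T(x)=t(Bx)(Bx)^\top$ gives

$$
K(u_a,u_b)=\exp\big(t^2c_{ab}^2-t^2(c_{aa}^2+c_{bb}^2)/2\big).
$$

This affinity emphasizes the largest coefficients smoothly, in place of hard thresholding. Theorem 3.3 applies to it for all $\lambda$ and $t$ at once, with $\mathcal T$ the set of all quadratic maps.

## 4 Examples

In this section $k=N\ge2$, and $\hat T$ is chosen as in Theorem 3.4.

### 4.1 Gaussian mixtures with unknown covariance

**Corollary 4.1.** *Let $\mu_i=\mathcal N(m_i,\Sigma)$ with $\Sigma$ positive definite, and suppose $n_i\ge\pi_0n$ for all $i$. Put $\Delta=\min_{i\ne l}\|\Sigma^{-1/2}(m_i-m_l)\|$. Let $\mathcal T$ consist of all linear maps $\mathbb R^m\to\mathbb R^{k-1}$, and assume (4), in which $V=O(mk)$. On the good event,*

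$$
\mathrm{err}(\hat{\mathcal C}_{\hat T})\le C_{k,\pi_0}\,\alpha\,\Lambda^7\big(e^{-\Delta^2/8}+\varepsilon^{1/3}\big).
$$

The exponent $\Delta^2/8$ is that of the Bayes classifier. Methods designed for this model are known to attain it (Davis et al., 2021; Chen and Zhang, 2024). Here it comes from a rule that looks only at eigenvalues. The same model shows that Theorem 3.3 is sharp.

**Proposition 4.2.** *Take the classes $\mathcal N(0,1)$ and $\mathcal N(\Delta,1)$, with $\Delta\ge2$ and independent fair labels. Let $\varepsilon=e^{-3\Delta^2/8}$ and $T(x)=\sqrt\Lambda\,x$. With probability tending to one as $n\to\infty$,*

$$
1+\mathrm{reg}_2(L_T)\ge c\Lambda^{-3}\varepsilon^{-1/3}
\qquad\text{and}\qquad
\mathrm{err}(\hat{\mathcal C}_T)\ge\frac{c\Lambda^{-7/2}}{1+\mathrm{reg}_2(L_T)} .
$$

### 4.2 Curved classes

The classes need not be linearly separable.

**Corollary 4.3.** *In Definition 3.1, suppose that $n_i\ge\pi_0n$ and that the supports are compact and pairwise disjoint. Suppose their union can be covered by $O(s^{-d})$ sets of diameter $s$ as $s\to0$. Let $\mathcal T=\{x\mapsto tx:t>0\}$ and assume (4). On the good event,*

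$$
\mathrm{err}(\hat{\mathcal C}_{\hat T})\le C'\alpha\,\varepsilon\,\Lambda^{6+d/2},
$$

*where $C'$ depends only on the supports, $q$ and $\pi_0$.*

### 4.3 Relative-eigen-gap versus eigen-gap

Fan et al. found experimentally that reg usually selects better graphs than the ordinary gap. The difference can be as large as possible.

**Proposition 4.4.** *Let the classes be uniform on $[-1,1]\times\{0\}$ and $[-1,1]\times\{1\}$, with labels given by a uniformly random bisection. Let $\mathcal T=\{T_1,T_2\}$, where $T_1(x)=tx^{(1)}$ and $T_2(x)=\Lambda x$. There is an absolute constant $t>0$ such that, for every sufficiently small $\varepsilon$, the following statements hold with probability tending to one as $n\to\infty$.*

1. *Maximizing either $\sigma_3-\sigma_2$ or $\sigma_3-\bar\sigma$ selects $T_1$, whose error is $1/2-o(1)$.*
2. *Maximizing $\mathrm{reg}_2$ selects $T_2$, whose error is at most $C\alpha\varepsilon\Lambda^8$.*

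## 5 Conclusion

For mixtures of polynomial images of log-concave distributions and a polynomially large sample, the relative-eigen-gap of a regularized Gaussian-kernel graph bounds the true clustering error. The bound is uniform over a search space of polynomial feature maps, so reg can take the place of a validation score.

The constants and the sample size are large, and the theorem does not explain differences between gaps as small as those in the experiments of Fan et al. Whether a similar result holds for hard-thresholded graphs of bounded degree remains open.

## Appendix A: More theoretical results

Fix $T\in\mathcal T$. For $f\in\mathbb R^n$, put

$$
\mathcal E(f)=f^\top(D-A)f,\qquad \|f\|_D^2=f^\top Df,\qquad W(f)=\|(I-P_{\mathcal C^*})f\|^2 .
$$

The vectors $f^{(j)}=D^{-1/2}v_j$ are $D$-orthonormal and satisfy $(D-A)f^{(j)}=\sigma_jDf^{(j)}$. The first $k$ of them are the columns of $F$.

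Give the sink the index $0$ and set $f_0=0$. For $u\in\mathbb R^r$ and $b\in[n]$, define

$$
Z(u)=\varepsilon n+\sum_{b=1}^nK(u,u_b),\qquad Q(u,b)=\frac{K(u,u_b)}{Z(u)},\qquad Q(u,0)=\frac{\varepsilon n}{Z(u)} .
$$

The mean and variance of $f$ under the probability vector $Q(u,\cdot)$ are

$$
\tilde f(u)=\sum_{b=0}^nQ(u,b)f_b,\qquad \Gamma(u)=\sum_{b=0}^nQ(u,b)\big(f_b-\tilde f(u)\big)^2 .
$$

The first lemma says that $\tilde f$ is a smooth approximation of $f$ whose gradient is controlled by the graph energy.

**Lemma A.1.** *For any data set, any $f\in\mathbb R^n$ and any $u\in\mathbb R^r$:*

1. *$2\mathcal E(f)=\sum_{a=1}^n\sum_{b=0}^nQ(u_a,b)(f_a-f_b)^2=\sum_{a=1}^n\big[(f_a-\tilde f(u_a))^2+\Gamma(u_a)\big]$.*
2. *$\|f\|^2\le2\|f\|_D^2$. If $\mathcal E(f)\le\frac14\|f\|_D^2$, then $\|f\|_D^2\le3\|f\|^2$.*
3. *$\tilde f(u)^2\le\|f\|^2/(\varepsilon n)$, $\ \sum_{b=1}^nQ(u,b)\|u_b-u\|^2\le4\Lambda$, and $\|\nabla\tilde f(u)\|^2\le4\Lambda\,\Gamma(u)$.*

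The second lemma is the only property of the classes that Theorem 3.3 uses.

**Lemma A.2 (Local Poincaré inequality).** *Let $Y$ be log-concave in $\mathbb R^d$, and let $p:\mathbb R^d\to\mathbb R^r$ be a polynomial map of degree at most $q$. If $\phi\in C^1(\mathbb R^r)$ vanishes outside an open ball of radius $w$, then*

$$
\mathrm{Var}\,\phi(p(Y))\le32\,q^4w^2\,\mathbb E\|\nabla\phi(p(Y))\|^2 .
$$

To transfer this inequality to the sample we need uniform convergence. Let $\mathcal H$ consist of the mixtures of indicators of sets in $\mathcal G$ with respect to signed measures of total variation at most one. It contains the constant $1$. It also contains each function $x\mapsto K(T(x),y)$, because

$$
e^{-\rho^2/2}=\int_0^\infty\mathbf 1[\rho\le w]\,we^{-w^2/2}\,dw\qquad(\rho\ge0).
$$

Define

$$
\mathcal F=\big\{g_1g_2g_3\,(\max(g_4,0)+\varepsilon)^{-j}:\ g_1,\dots,g_4\in\mathcal H,\ j\in\{0,1,2\}\big\},
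$$

$$
e_i=\sup_{g\in\mathcal F}\Big|\frac1{n_i}\sum_{a\in C_i}g(x_a)-\int g\,d\mu_i\Big| .
$$

**Lemma A.3 (The good event).** *Under (4), $\sum_in_ie_i\le\varepsilon^2n$ with probability at least $1-\beta$.*

**Lemma A.4 (Local Poincaré inequality on the graph).** *On the good event, the following holds for all $T\in\mathcal T$, $f\in\mathbb R^n$, $w\ge1$ and $y_1,\dots,y_N\in\mathbb R^r$. With $O=\bigcup_i\{a\in C_i:\|u_a-y_i\|>w\}$,*

$$
W(f)\le Cq^4\Big[w^2\Lambda\big(\mathcal E(f)+\varepsilon\|f\|^2\big)+\sum_{a\in O}\tilde f(u_a)^2\Big].
$$

*The same bound holds with $f_a$ in place of $\tilde f(u_a)$.*

The last lemma supplies the localized vectors to which Lemma A.4 is applied.

**Lemma A.5 (Localization of the spectrum).** *For any data set, suppose $\gamma=\sigma_{k+1}>0$. There are an integer $1\le J\le9\Lambda/\sqrt\gamma$ and numbers $\zeta_1,\dots,\zeta_k\in[-1,1]$ with $\zeta_j\ge1-J^2\sigma_j$, such that $H=\sum_{j\le k}\zeta_jv_jv_j^\top$ satisfies*

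$$
\sum_{a,b:\ \|u_a-u_b\|>2J\sqrt\Lambda}H_{ab}^2\le36\,\varepsilon^2J^4 .
$$

## Appendix B: Proof for the theoretical results

### B.1 Proof for Lemma A.1

By (2),

$$
2\mathcal E(f)=\sum_af_a^2+\sum_{a,b}Q_{ab}f_b^2-2\sum_{a,b}Q_{ab}f_af_b .
$$

Since $Q(u_a,\cdot)$ has total mass one and $f_0=0$, this is the first identity in part 1. The second identity is the bias–variance decomposition.

The first claim of part 2 follows from $D_{aa}\ge1/2$. For the second, the inequality $f_b^2\le2f_a^2+2(f_a-f_b)^2$ gives

$$
2\|f\|_D^2=\|f\|^2+\sum_{a,b}Q_{ab}f_b^2\le3\|f\|^2+4\mathcal E(f)\le3\|f\|^2+\|f\|_D^2 .
$$

For part 3, we have $\tilde f(u)^2\le\sum_bQ(u,b)f_b^2\le\|f\|^2/(\varepsilon n)$. Put $\xi_b=u_b-u$ for $b\ge1$, and $\xi_0=0$. By Jensen's inequality,

$$
\exp\Big(\frac12\sum_{b=0}^nQ(u,b)\|\xi_b\|^2\Big)\le\sum_{b=0}^nQ(u,b)e^{\|\xi_b\|^2/2}=\frac{\varepsilon n+n}{Z(u)}\le1+\frac1\varepsilon\le\varepsilon^{-2}.
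$$

This proves the second claim. Differentiation gives $\nabla\tilde f(u)=\sum_{b=0}^nQ(u,b)(f_b-\tilde f(u))\xi_b$, so the third claim follows from Cauchy–Schwarz. ∎

### B.2 Proof for Lemma A.2

**Step 1: one interval.** Let $\nu$ be a probability measure on $\mathbb R$ with a log-concave density $\omega$ that is continuous on $[0,1]$ and zero elsewhere. Let $\psi\in C^1(\mathbb R)$ vanish outside a bounded interval $I=(a,b)$. We claim that

$$
\mathrm{Var}_\nu\psi\le4B,\qquad\text{where } B=|I|^2\int\psi'^2\,d\nu . \tag{5}
$$

Let $t_0$ be a maximizer of $\omega$ and put $\psi_0=\psi(t_0)$. For $t\in I$, let $I_t$ be the part of $I$ between $t_0$ and $t$. Then $(\psi(t)-\psi_0)^2\le|I|\int_{I_t}\psi'^2$, and $\omega(t)\le\omega(s)$ for $s\in I_t$. Hence $\int_I(\psi-\psi_0)^2d\nu\le B$. Writing $\psi=(\psi-\psi_0)\mathbf 1_I+\psi_0\mathbf 1_I$, we obtain

$$
\mathrm{Var}_\nu\psi\le2B+2\psi_0^2\,\nu(I)\,\nu(I^c).
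$$

If $t_0\notin I$, then $\psi_0=0$ and (5) follows.

Suppose $t_0\in I$. Log-concavity gives $\omega(b+s)\omega(t_0)\le\omega(b)\omega(t_0+s)$ for $s\ge0$. Integrating in $s$ yields $\nu([b,\infty))\,\omega(t_0)\le\omega(b)$. Also $\nu(I)\le|I|\omega(t_0)$ and $\psi(b)=0$. Therefore

$$
\psi_0^2\,\nu(I)\,\nu([b,\infty))\le|I|\,\omega(b)\,\psi_0^2\le|I|^2\int_{t_0}^b\psi'^2\,d\nu .
$$

Adding the symmetric estimate for $(-\infty,a]$ gives $\psi_0^2\nu(I)\nu(I^c)\le B$. This proves (5).

**Step 2: one variable.** Let $Y\sim\nu$ as in Step 1, and let $y$ be the center of the ball. We may assume that $p$ is not constant. Then $\{t\in\mathbb R:\|p(t)-y\|<w\}$ is a finite disjoint union of bounded open intervals $I_l$.

Write $\psi=\phi\circ p=\sum_l\psi_l$, where $\psi_l=\psi\mathbf 1_{I_l}$. Each $\psi_l$ is $C^1$, since $\phi$ and $\nabla\phi$ vanish on the boundary of the ball. For any $t,t'$, at most two of the differences $\psi_l(t)-\psi_l(t')$ are nonzero. Hence $\mathrm{Var}\,\psi\le2\sum_l\mathrm{Var}\,\psi_l$.

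Markov's inequality states that a polynomial of degree at most $q$ that is bounded by $w$ on an interval $I$ has derivative bounded by $2q^2w/|I|$ there. We apply it to $\langle\theta,p-y\rangle$ for all unit vectors $\theta$. This gives $|I_l|\,\|p'\|\le2q^2w$ on $I_l$. By (5),

$$
\mathrm{Var}\,\psi\le8\sum_l|I_l|^2\int_{I_l}\|\nabla\phi\circ p\|^2\|p'\|^2\,d\nu\le32q^4w^2\int\|\nabla\phi\circ p\|^2\,d\nu .
$$

**Step 3: localization.** We use the following lemma of Lovász and Simonovits (1993, Lemma 2.5). Let $h_+,h_-$ be lower semicontinuous integrable functions on $\mathbb R^d$ with positive integrals. Then there are points $z_0,z_1$ and an affine function $\ell\ge0$ on $[0,1]$ such that, for both signs,

$$
\int_0^1\ell(t)^{d-1}h_\pm\big((1-t)z_0+tz_1\big)\,dt>0 .
$$

The functions $\psi=\phi\circ p$ and $G=32q^4w^2\|\nabla\phi\circ p\|^2$ are bounded and continuous. We may therefore add to $Y$ an independent Gaussian vector whose variance tends to zero. So we may assume that $Y$ has a continuous log-concave density $\omega$ on $\mathbb R^d$.

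Suppose that $\mathrm{Var}\,\psi(Y)>\mathbb EG(Y)$. Put $\bar\psi=\psi-\mathbb E\psi(Y)$ and $R=\sup|\bar\psi|$. Both functions

$$
h_\pm=(\bar\psi^2-G\pm R\bar\psi)\,\omega
$$

have positive integrals. The lemma then gives a segment carrying a probability density of the kind used in Step 1. Its expectation $\mathbb E'$ satisfies

$$
\mathbb E'\bar\psi^2-\mathbb E'G>R\,|\mathbb E'\bar\psi|\ge(\mathbb E'\bar\psi)^2 .
$$

So the variance of $\psi$ on this segment exceeds $\mathbb E'G$. The restriction of $p$ to a line has degree at most $q$, so this contradicts Step 2. ∎

### B.3 Proof for Lemma A.3

Let $\epsilon_a$ and $\epsilon_{al}$ be independent random signs. The chaining bound for VC classes (Vershynin, 2018, Section 8.3) gives

$$
\mathbb E\sup_{S\in\mathcal G}\Big|\sum_{a\in C_i}\epsilon_a\mathbf 1_S(x_a)\Big|\le C\sqrt{Vn_i}.
$$

By linearity, the same bound holds for the supremum over $\mathcal H$.

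The inequality of Maurer (2016) states that, for an $\mathsf L$-Lipschitz function $\Phi$ and a class of vector-valued functions $g=(g_l)$,

$$
\mathbb E\sup_g\sum_a\epsilon_a\Phi(g(x_a))\le\sqrt2\,\mathsf L\,\mathbb E\sup_g\sum_{a,l}\epsilon_{al}\,g_l(x_a).
$$

Each of the three functions $z\mapsto z_1z_2z_3(\max(z_4,0)+\varepsilon)^{-j}$ is $3\varepsilon^{-3}$-Lipschitz on $[-1,1]^4$. Since $\mathcal F=-\mathcal F$, symmetrization yields $\mathbb Ee_i\le C\varepsilon^{-3}\sqrt{V/n_i}$.

The functions in $\mathcal F$ are bounded by $\varepsilon^{-2}$. By the bounded differences inequality and a union bound, with probability at least $1-\beta$,

$$
e_i\le C\varepsilon^{-3}\sqrt{\big(V+\log(N/\beta)\big)/n_i}\qquad\text{for all }i .
$$

The lemma now follows from $\sum_i\sqrt{n_i}\le\sqrt{Nn}$ and (4). ∎

### B.4 Proof for Lemma A.4

Normalize $f$ so that $\|f\|^2=n$. Let $\nu_i$ be the image of $\mu_i$ under $T$. It is a polynomial image, of degree at most $q$, of a log-concave measure.

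Put $O_i=\{u:\|u-y_i\|>w\}$. Choose a $C^1$ function $0\le\chi\le1$ that equals one outside $O_i$, vanishes when $\|u-y_i\|\ge2w$, and satisfies $\|\nabla\chi\|\le2/w$. Lemma A.2 applied to $\chi\tilde f$, together with Lemma A.1(3), gives

$$
\mathrm{Var}_{\nu_i}\tilde f\le2\,\mathrm{Var}_{\nu_i}(\chi\tilde f)+2\int_{O_i}\tilde f^2\,d\nu_i
\le Cq^4\int\big(w^2\Lambda\,\Gamma+\mathbf 1_{O_i}\tilde f^2\big)\,d\nu_i . \tag{6}
$$

For $l=0,1,2$, let $g_l(x)=\frac1n\sum_{b=1}^n(f_b)^lK(T(x),u_b)$. These functions belong to $\mathcal H$, because $\frac1n\sum_b|f_b|^l\le1$. Moreover,

$$
\tilde f\circ T=\frac{g_1}{g_0+\varepsilon},\qquad \Gamma\circ T=\frac{g_2}{g_0+\varepsilon}-\frac{g_1^2}{(g_0+\varepsilon)^2}.
$$

Thus, after composition with $T$, the functions $\tilde f$ and $\tilde f^2$ belong to $\mathcal F$. Each of $\Gamma$ and $\mathbf 1_{O_i}\tilde f^2$ is a difference of two members of $\mathcal F$. Since $e_i$ is a supremum over $\mathcal F$, it does not matter that these functions depend on the sample.

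Let $c_i=\int\tilde f\,d\nu_i$, so that $|c_i|\le\varepsilon^{-1/2}$. Expanding the square gives

$$
\sum_{a\in C_i}(\tilde f(u_a)-c_i)^2\le n_i\mathrm{Var}_{\nu_i}\tilde f+3\varepsilon^{-1/2}n_ie_i .
$$

Insert (6), replace its integrals by sample averages, and sum over $i$. Since $\sum_in_ie_i\le\varepsilon^2n$ and $w^2\Lambda\ge1$,

$$
\sum_i\sum_{a\in C_i}(\tilde f(u_a)-c_i)^2\le Cq^4\Big[w^2\Lambda\Big(\sum_a\Gamma(u_a)+\varepsilon n\Big)+\sum_{a\in O}\tilde f(u_a)^2\Big].
$$

Now $W(f)$ is at most twice the left side plus $2\sum_a(f_a-\tilde f(u_a))^2$. Lemma A.1(1) gives the first claim. It also gives $\sum_{a\in O}\tilde f(u_a)^2\le2\sum_{a\in O}f_a^2+4\mathcal E(f)$, which proves the second. ∎

### B.5 Proof for Lemma A.5

Let $M=I-L_T$. By (2),

$$
0\le M_{ab}\le\frac{2K(u_a,u_b)}{\varepsilon n},\qquad\text{so}\qquad\|M\|_F\le\frac2\varepsilon .
$$

Obtain $M'$ from $M$ by deleting the entries with $\|u_a-u_b\|>2\sqrt\Lambda$. For those entries $K(u_a,u_b)\le\varepsilon^2$, so $\|M-M'\|_F\le2\varepsilon$. Since $0\le M'\le M$ entrywise, the spectrum of the symmetric matrix $M'$ also lies in $[-1,1]$.

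Put $\gamma'=\min(\gamma,1)\ge\gamma/2$, $t=\lceil4\Lambda/\sqrt{\gamma'}\rceil$ and $J=t+1$. Then $J\le6\Lambda/\sqrt{\gamma'}\le9\Lambda/\sqrt\gamma$. Let $\mathrm{Ch}_t$ be the Chebyshev polynomial of degree $t$, and define

$$
\zeta(x)=x\,\frac{\mathrm{Ch}_t(z(x))}{\mathrm{Ch}_t(z(1))},\qquad z(x)=\frac{2x+\gamma'}{2-\gamma'} .
$$

The map $z$ sends $[-1,1-\gamma']$ onto $[-1,1]$, and $z(1)\ge1+\gamma'$. Therefore

$$
\mathrm{Ch}_t(z(1))\ge\tfrac12(1+\sqrt{\gamma'})^t\ge\tfrac12e^{t\sqrt{\gamma'}/2}\ge\tfrac12\varepsilon^{-2}.
$$

So $\zeta$ has degree $J$, $\zeta(1)=1$, $|\zeta|\le1$ on $[-1,1]$, and $|\zeta(x)|\le2\varepsilon^2|x|$ on $[-1,1-\gamma']$. By Markov's inequality, $\zeta$ is $J^2$-Lipschitz on $[-1,1]$.

Set $\zeta_j=\zeta(1-\sigma_j)$. Then $\zeta_j\ge1-J^2\sigma_j$, and

$$
\|\zeta(M)-H\|_F\le2\varepsilon^2\|M\|_F\le4\varepsilon .
$$

Let $(\lambda_j,v_j)$ and $(\lambda'_l,v'_l)$ be the eigenpairs of $M$ and $M'$. Then

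$$
\|\zeta(M)-\zeta(M')\|_F^2=\sum_{j,l}\big(\zeta(\lambda_j)-\zeta(\lambda'_l)\big)^2\langle v_j,v'_l\rangle^2\le J^4\|M-M'\|_F^2 .
$$

Hence $\|H-\zeta(M')\|_F\le6\varepsilon J^2$. Finally, $\zeta$ has degree $J$, so $\zeta(M')_{ab}=0$ whenever $\|u_a-u_b\|>2J\sqrt\Lambda$. ∎

### B.6 Proof for Theorem 3.3

**Part 1.** We have $\mathrm{cost}(\mathcal C^*)=\sum_{j\le k}W(f^{(j)})$ and $W(f^{(j)})\le\|f^{(j)}\|^2\le2$. If $\gamma=\sigma_{k+1}\le\varepsilon$, then $1+\mathrm{reg}_k\le2$ and the claim is immediate.

Assume $\gamma>\varepsilon$. Take $J$, $\zeta_j$ and $H$ from Lemma A.5, and put $w=2J\sqrt\Lambda$. Let

$$
h^{(b)}=\sum_{j\le k}\zeta_j\,v_j(b)\,f^{(j)}
$$

be the $b$-th column of $D^{-1/2}H$. Since the $v_j$ are orthonormal, every quadratic form $\mathcal Q$ satisfies

$$
\sum_b\mathcal Q(h^{(b)})=\sum_{j\le k}\zeta_j^2\,\mathcal Q(f^{(j)}).
$$

Apply the second form of Lemma A.4 to $h^{(b)}$, with all centers equal to $u_b$, and sum over $b$. Since $(h^{(b)}_a)^2\le2H_{ab}^2$,

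$$
\sum_{j\le k}\zeta_j^2\,W(f^{(j)})\le Cq^4\big[w^2\Lambda(k\bar\sigma+2k\varepsilon)+72\varepsilon^2J^4\big].
$$

Here $w^2\Lambda\le C\Lambda^4/\gamma$. Also $\varepsilon^2J^4\le C\Lambda^4\varepsilon/\gamma$, because $\varepsilon<\gamma$.

If $\sigma_j\le1/(2J^2)$, then $\zeta_j\ge1/2$. At most $2J^2k\bar\sigma$ indices $j\le k$ fail this condition, and each contributes at most $2$ to the cost. Altogether,

$$
\mathrm{cost}(\mathcal C^*)\le Cq^4\Lambda^4\,\frac{k(\bar\sigma+\varepsilon)}{\gamma}.
$$

Part 1 follows from $\gamma\ge(\gamma+\varepsilon)/2$ and (1).

**A rounding inequality.** Let $F_0$ consist of the $k_0$ columns of $F$ with $\sigma_j\le1/4$, and let $P_0$ be the orthogonal projection onto their span. By (1), $\bar\sigma\le3/(1+\mathrm{reg}_k)\le3\eta$. Hence

$$
k-k_0\le4k\bar\sigma\le12k\eta .
$$

By Lemma A.1(2), $F_0^\top F_0\succeq I/3$. So every partition $\mathcal C$ satisfies

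$$
k_0-\mathrm{tr}(P_{\mathcal C}P_0)=\mathrm{tr}\big((F_0^\top F_0)^{-1}F_0^\top(I-P_{\mathcal C})F_0\big)\le3\,\mathrm{cost}(\mathcal C). \tag{7}
$$

**Part 3.** Since $\mathrm{tr}(P_{\mathcal C^*}P_0)\le N$, inequality (7) and part 1 give $k-N\le Ck\eta$.

**Part 2.** When $k=N$, both $\mathcal C^*$ and $\hat{\mathcal C}_T$ have $k$ parts and cost at most $C\alpha k\eta$. By (7), each of them satisfies

$$
\|P_{\mathcal C}-P_0\|_F^2\le(k-k_0)+6\,\mathrm{cost}(\mathcal C)\le C\alpha k\eta .
$$

Hence $S=\frac12\|P_{\mathcal C^*}-P_{\hat{\mathcal C}_T}\|_F^2\le C\alpha k\eta$.

Put $s_{il}=|C_i\cap\hat C_l|/|C_i|$ and $s'_{il}=|C_i\cap\hat C_l|/|\hat C_l|$. Then

$$
S=k-\sum_{i,l}s_{il}s'_{il}=\sum_{i,l}s_{il}(1-s'_{il})=\sum_{i,l}s'_{il}(1-s_{il}).
$$

The pairs with $s_{il}>1/2$ and $s'_{il}>1/2$ form a partial matching, which we extend to a permutation. Every pair outside the partial matching satisfies

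$$
s_{il}\le2s_{il}(1-s'_{il})+2s'_{il}(1-s_{il}).
$$

Indeed, the first term suffices if $s'_{il}\le1/2$. Otherwise $s_{il}\le1/2$, and the second term is at least $1/2$. Summing gives $k\cdot\mathrm{err}(\hat{\mathcal C}_T)\le4S$. ∎

### B.7 Proof for Theorem 3.4

The vectors $\mathbf 1_{C_i}/\|\mathbf 1_{C_i}\|_D$ are $D$-orthonormal, so Ky Fan's minimum principle gives $\bar\sigma\le\varphi_T$. Thus every $T\in\mathcal T$ satisfies

$$
1+\mathrm{reg}_k(L_T)\ge\frac{\sigma_{k+1}(L_T)+\varepsilon}{\varphi_T+\varepsilon}. \tag{8}
$$

Now apply Theorem 3.3(2) to $\hat T$. ∎

### B.8 Proof for Proposition 3.5

For the first claim we may assume $\sigma_{k+1}\le1/4$. The span of $f^{(1)},\dots,f^{(k+1)}$ contains a vector $f\ne0$ with $P_{\mathcal C^*}f=0$, and this vector has $W(f)=\|f\|^2$. By Lemma A.1,

$$
\mathcal E(f)\le3\sigma_{k+1}\|f\|^2,\qquad\sum_{a\in O}\tilde f(u_a)^2\le2\varepsilon\|f\|^2 .
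$$

Lemma A.4 therefore gives $1\le Cq^4w^2\Lambda(\sigma_{k+1}+\varepsilon)$. The second claim follows from (8). ∎

In the remaining proofs we bound $\varphi_T$ using the probability of leaving one's class in a single step,

$$
\theta_T=\frac1n\sum_i\sum_{a\in C_i}\Big(1-\sum_{b\in C_i}Q_{ab}\Big).
$$

Lemma A.1(1) gives $\sum_i\mathcal E(\mathbf 1_{C_i})\le n\theta_T$. If $n_i\ge\pi_0n$ for all $i$, it follows that

$$
\varphi_T\le\frac{2\theta_T}{k\pi_0}. \tag{9}
$$

### B.9 Proof for Corollary 4.1

We may assume $\Delta>0$. Let the columns of $U$ be an orthonormal basis for the span of the vectors $\Sigma^{-1/2}(m_i-m_l)$. There are $r\le k-1$ of them. Take $T=\sqrt\Lambda\,U^\top\Sigma^{-1/2}$, padded with zero rows if necessary.

On class $i$, the feature vector is $\sqrt\Lambda(z_i+\xi)$, where $\xi\sim\mathcal N(0,I_r)$ and $\|z_i-z_l\|\ge\Delta$ for $l\ne i$. Call its law $\nu_i$.

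By Gaussian concentration, $\nu_i$ has mass at most $\varepsilon^2$ outside the ball of radius $w=\sqrt\Lambda(\sqrt r+2\sqrt\Lambda)$ about its mean. On the good event, the hypothesis of Proposition 3.5 therefore holds with $w^2\le Ck\Lambda^2$.

It remains to bound $\theta_T$. Put

$$
G_i(u)=\frac{n_i}n\int K(u,u')\,d\nu_i(u'),\qquad\hat G_i(u)=\frac1n\sum_{b\in C_i}K(u,u_b),
$$

and let $G$ and $\hat G$ be their sums over $i$. On the good event, $\sum_i|\hat G_i-G_i|\le\varepsilon^2$ everywhere. Hence $\hat G_i/(\hat G+\varepsilon)$ and $G_i/(G+\varepsilon)$ differ by at most $2\varepsilon$. The latter function, composed with $T$, belongs to $\mathcal F$. Using $a/(a+b)\le\sqrt{a/b}$, we obtain

$$
\theta_T\le3\varepsilon+\max_i\int\Big(1-\frac{G_i}{G+\varepsilon}\Big)d\nu_i
\le3\varepsilon+\max_i\int\Big(\sum_{l\ne i}\sqrt{\frac{G_l}{G_i}}+\sqrt{\frac{\varepsilon}{G_i}}\Big)d\nu_i .
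$$

Let $s=\Lambda/(1+\Lambda)$. Then

$$
G_l(\sqrt\Lambda\,z)=\frac{n_l}{n}(1+\Lambda)^{-r/2}e^{-s\|z-z_l\|^2/2}.
$$

Gaussian integration gives

$$
\int\sqrt{\frac{G_l}{G_i}}\,d\nu_i=\sqrt{\frac{n_l}{n_i}}\exp\Big(-\frac{\|z_i-z_l\|^2}{8}\big(1-(1+\Lambda)^{-2}\big)\Big)\le\pi_0^{-1/2}\big(2e^{-\Delta^2/8}+\varepsilon\big).
$$

For the last inequality, note that $\Delta^2/(8(1+\Lambda)^2)\le1/2$ when $\Delta^2\le16\Lambda$. When $\Delta^2>16\Lambda$, the exponential is at most $e^{-3\Lambda/2}\le\varepsilon$. Similarly,

$$
\int\sqrt{\frac\varepsilon{G_i}}\,d\nu_i=\sqrt{\frac{\varepsilon n}{n_i}}\,(1+\Lambda)^{r/4}(1-s/2)^{-r/2}\le C_k\,\pi_0^{-1/2}\varepsilon^{1/3}.
$$

By (9) and Proposition 3.5, with $q=1$,

$$
1+\mathrm{reg}_k(L_T)\ge\frac{c_{k,\pi_0}}{\Lambda^3\big(e^{-\Delta^2/8}+\varepsilon^{1/3}\big)} . \tag{10}
$$

Theorem 3.3(2), applied to $\hat T$, completes the proof. ∎

### B.10 Proof for Proposition 4.2

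Here $\varepsilon^{1/3}=e^{-\Delta^2/8}$, and $T$ is the map used in B.9. As $n\to\infty$, the class proportions tend to $1/2$ and the probability of the good event tends to one. So (10) gives the first claim.

Conditionally on the data, the labels are independent. Any labeling computed from the data is wrong at $x_a$ with conditional probability at least the smaller of the two posterior probabilities. The average of these minima converges to the Bayes error

$$
\mathbb P\big(\mathcal N(0,1)>\Delta/2\big)\ge c\,e^{-\Delta^2/8}/\Delta .
$$

Apply Hoeffding's inequality to both labelings of $\hat{\mathcal C}_T$. With probability tending to one, $\mathrm{err}(\hat{\mathcal C}_T)\ge c\,\varepsilon^{1/3}\Lambda^{-1/2}$. Together with the first claim, this gives the second. ∎

### B.11 Proof for Corollary 4.3

Let $s_0>0$ be the least distance between two supports, and take $T(x)=tx$ with $t\ge2\sqrt\Lambda/s_0$. Points in different classes then have kernel value at most $\varepsilon^2$. So each point sends mass at most $\varepsilon$ to other classes.

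Partition the union of the supports into $R$ cells of diameter at most $1/t$. If a cell contains $n'$ sample points, each of them has $Z(u_a)\ge n'e^{-1/2}$. Together they send mass at most $2\varepsilon n$ to the sink. Hence

$$
\theta_T\le\varepsilon(1+2R). \tag{11}
$$

For $t=2\sqrt\Lambda/s_0$ we may take $R=O(\Lambda^{d/2})$, and Proposition 3.5 applies with $w=O(\sqrt\Lambda)$. The claim follows from (9) and Theorem 3.4. ∎

### B.12 Proof for Proposition 4.4

Let $z_a=x_a^{(1)}\in[-1,1]$. Assume that $\varepsilon\le t^2$ and $\Lambda\ge4$. All statements below hold with probability tending to one.

**The candidate $T_1$.** Uniformly in $a$ and $b$,

$$
K(u_a,u_b)=e^{-t^2z_a^2/2}e^{-t^2z_b^2/2}(1+t^2z_az_b)+O(t^4).
$$

Both $Z(u_a)/n$ and $D_{aa}$ equal $1+O(t^2)$. In particular, the arithmetic and geometric means of $1/Z(u_a)$ and $1/Z(u_b)$ agree up to a factor $1+O(t^4)$.

It follows that $I-L_{T_1}$ is within $O(t^4)$, in operator norm, of

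$$
\tfrac1n\,E(\mathbf 1\mathbf 1^\top+t^2zz^\top)E,
$$

where $E$ is diagonal with entries $1+O(t^2)$. This matrix is positive semidefinite of rank two. Up to factors $1+O(t^2)+o(1)$, its nonzero eigenvalues are $1$ and $t^2/3$. Hence

$$
\sigma_2=1-t^2/3+O(t^4)+o(1),\qquad\sigma_3=1+O(t^4).
$$

For a small absolute constant $t$, this gives $\sigma_3-\bar\sigma\ge\sigma_3-\sigma_2\ge t^2/4$. It also gives $\bar\sigma\ge1/4$, so $\mathrm{reg}_2(L_{T_1})\le8$.

The partition $\hat{\mathcal C}_{T_1}$ is computed from $z$, which is independent of the random bisection. Its error is therefore $1/2-o(1)$.

**The candidate $T_2$.** Since $\Lambda\ge2\sqrt\Lambda$, inequality (11) gives $\theta_{T_2}\le C\varepsilon\Lambda$. Proposition 3.5 with $w=\Lambda$ then gives

$$
1+\mathrm{reg}_2(L_{T_2})\ge\frac{c}{\varepsilon\Lambda^4}.
$$

For small $\varepsilon$, maximizing reg therefore selects $T_2$. By Theorem 3.3(2), its error is at most $C\alpha\varepsilon\Lambda^8$.

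Finally, Lemma A.1 gives $\mathcal E(\mathbf 1_{C_i})\le n\theta_{T_2}$ and $2\mathcal E(z)\le n(4/\Lambda+\theta_{T_2})$. The Gram matrix of $\mathbf 1_{C_1},\mathbf 1_{C_2},z$, divided by $n$, tends to $\mathrm{diag}(\frac12,\frac12,\frac13)$. Since $D\succeq I/2$, the min–max principle gives $\sigma_3(L_{T_2})\le C/\Lambda$. For small $\varepsilon$ this is less than $t^2/4$, so both ordinary gaps select $T_1$. ∎
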